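\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\mstep}[1]{\stackrel{#1}{\Longrightarrow}}

\begin{document}

\title{Universal First-Order Quantification over B\"uchi Automata:
  A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal First-Order Quantification: A Short Proof}
\institute{}

\maketitle

\begin{abstract}
  Automata-based decision procedures for arithmetic with unary
  predicates have to apply universal quantifiers to B\"uchi automata,
  preferably without complementing them. Boigelot, Fontaine and
  Vergain stated that this can be done directly, in single exponential
  time, for first-order variables that range over the natural numbers
  and are written in unary. We give a short and self-contained proof
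  of this result. From an automaton with $m$ states and no
  $\varepsilon$-transitions, a breakpoint construction produces one
  with $3^m$ states. Its correctness is proved by following individual
  runs, without ultimately periodic words, alternating automata,
  memoryless runs or K\"onig's lemma. Some change of construction is
  necessary: we show on a five-state example that the original one can
  accept words that do not encode models.
\end{abstract}

\section{Introduction}

Since the work of B\"uchi~\cite{Buchi62}, formulas that combine the
order of the natural numbers with unary predicates have been decided
by translating them into infinite-word automata. Conjunction,
disjunction and existential quantification translate easily. The
classical treatment of a universal quantifier, on the other hand,
complements a B\"uchi automaton twice.

Boigelot, Fontaine and Vergain~\cite{BFV23} proposed to avoid these
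complementations when the quantified variable $x$ is a first-order
one, encoded in unary. Their main result is that a B\"uchi automaton
$\A$ for the models of $\varphi$ can be turned directly into one for
the models of $\forall x\,\varphi$, in time $2^{O(|\A|)}$, and that
an exponential cost cannot be avoided. They build a subset automaton,
and attach to its states \textit{widgets} made of products of
finite-word automata. Their argument analyzes ultimately periodic
words, and uses closure under complementation to justify that these
words suffice.

Another route, which we regard as folklore, goes through alternation.
One determinizes the part of $\A$ that precedes position $x$, starts a
copy of the remaining part at every position, and applies the
\textit{breakpoint construction} of Miyano and Hayashi~\cite{MH84} to
the resulting alternating automaton. The difficulty then lies in the
theorem being invoked. Its usual proof first shows that an accepting
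run tree can be made memoryless (see, e.g.,~\cite{FS08}), and then
obtains the breakpoints from K\"onig's lemma.

This paper gives a proof that needs none of these steps. Our automaton
is assembled from known parts: its first component is essentially the
subset automaton of~\cite{BFV23}, and its second one is the breakpoint
set of~\cite{MH84}. The simplification lies in the argument, which
takes two short proofs and uses no external result. The point is that
the infinitely many runs of $\A$, one for each value of $x$, never
have to be merged or made consistent with each other. It is enough to
wait for finitely many of them at a time.

We obtain the full result, for arbitrary B\"uchi automata recognizing
sets of models and with the announced complexity. We do not obtain it
for the particular automaton built in~\cite{BFV23}, because the
soundness statement for that automaton (Theorem~1 there) is false.
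Section~\ref{sec:widgets}, on which our proof does not depend, gives a
counterexample and shows how to repair the widgets.

\section{Basic Notions}

\subsection{Automata}
\label{sec:automata}

A \textit{B\"uchi automaton} $\A = (\Sigma, Q, \Delta, Q_0, F)$ has a
finite alphabet $\Sigma$, a finite set of states $Q$, transitions
$\Delta \subseteq Q \times \Sigma \times Q$, initial states
$Q_0 \subseteq Q$ and accepting states $F \subseteq Q$. A
\textit{run} on $c_0 c_1 \ldots \in \Sigma^\omega$ is a sequence
$\rho : \N \to Q$ with $\rho(0) \in Q_0$ and
$(\rho(t), c_t, \rho(t+1)) \in \Delta$ for all $t$. It is
\textit{accepting} if $\rho(t) \in F$ for infinitely many $t$. The
words that have an accepting run form the language $L(\A)$. The
\textit{size} $|\A|$ is the number of states and transitions, and
operations on symbols are counted at unit cost.

The automata of~\cite{BFV23} may also have $\varepsilon$-transitions.
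These are removed in polynomial time in the standard way: take the
states $Q \times \{0,1\}$, with $Q_0 \times \{0\}$ initial and
$Q \times \{1\}$ accepting, and let a symbol $c$ lead from $(p,b)$ to
$(q,0)$ if some path from $p$ to $q$ reads $c$, and also to $(q,1)$ if
some such path visits $F$. From now on, we assume that this has been
done.

\subsection{Encoding Interpretations}

First-order variables range over $\N$, and second-order variables over
subsets of $\N$. A set is encoded by its characteristic word in
$\{0,1\}^\omega$, and a number $n$ by $0^n 1 0^\omega$. An
interpretation of $d$ variables is encoded componentwise, by a word
over $\{0,1\}^d$. The encodings of the models of a formula $\varphi$
form the language $L_\varphi$.

Let $x$ be a free first-order variable of $\varphi$. We write the
alphabet as $\Sigma = \Gamma \times \{0,1\}$, where the last component
belongs to $x$. For $w \in \Gamma^\omega$, let
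$w[n] \in \Sigma^\omega$ be the word with components $w$ and
$0^n 1 0^\omega$. We need only two facts about formulas, both
immediate from the encoding: every word of $L_\varphi$ has the form
$w[n]$, and
\[
  L_{\forall x \varphi} = \{ w \in \Gamma^\omega \mid
    w[n] \in L_\varphi \text{ for all } n \in \N \}.
\]

\section{Universal Quantification}
\label{sec:universal}

\subsection{Principles}

Let $\A = (\Gamma \times \{0,1\}, Q, \Delta, Q_0, F)$ accept
$L_\varphi$. For $a \in \Gamma$, we write $p \step{a} q$ if
$(p, (a,b), q) \in \Delta$ for some $b$, and then call $q$ an
\textit{$a$-successor} of $p$, and $p$ an \textit{$a$-predecessor} of
$q$. We write $p \mstep{a} q$ if $(p, (a,1), q) \in \Delta$, and call
such a transition \textit{marked}.

An \textit{$n$-witness} for $w = a_0 a_1 \ldots \in \Gamma^\omega$ is
a sequence $\rho : \N \to Q$ that starts in $Q_0$, visits $F$
infinitely often, and satisfies
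\[
  \rho(t) \step{a_t} \rho(t+1) \text{ for all } t,
  \qquad\text{and}\qquad
  \rho(n) \mstep{a_n} \rho(n+1).
\]
An accepting run on $w[n]$ is an $n$-witness. Conversely, an
$n$-witness is an accepting run on some word that has first component
$w$ and a $1$ at position $n$ of its last component. This word belongs
to $L_\varphi$, so it can only be $w[n]$. Therefore,
\begin{equation}
\label{eq:witness}
  w \in L_{\forall x \varphi}
  \quad\text{iff}\quad
  w \text{ has an $n$-witness for every } n \in \N.
\end{equation}

\subsection{Construction}
\label{sec:construction}

We define an automaton $\B$ over $\Gamma$ that guesses the set $S$ of
states occupied by witnesses, together with a set $O$ of states that
still owe a visit to $F$. Its states are the pairs $(S, O)$ with
$O \subseteq S \subseteq Q$. Such a pair is accepting if
$O = \emptyset$, and initial if moreover $S \subseteq Q_0$. There is a
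transition from $(S, O)$ to $(S', O')$ labeled by $a$ when the
following conditions hold.
\begin{description}
\item[(T1)] There are $p \in S$ and $q \in S'$ with $p \mstep{a} q$.
\item[(T2)] Every state in $S'$ has an $a$-predecessor in $S$, and
  every state in $S$ has an $a$-successor in $S'$.
\item[(T3)] Every state in $O \setminus F$ has an $a$-successor in
  $O'$.
\item[(T4)] If $O = \emptyset$, then $O' = S'$.
\end{description}

\subsection{Illustration}
\label{sec:illustration}

The formula
$\varphi(x, X) \equiv \exists y\, (x < y \wedge \forall z\,
(y < z \rightarrow (X(y) \leftrightarrow X(z))))$
holds iff the encoding of $X$ is eventually constant, whatever the
value of $x$. Its models are recognized by the automaton with states
$q_0, q_1, q_2, r_0, r_1$, with $Q_0 = \{q_0\}$ and
$F = \{q_1, r_0, r_1\}$, and with the transitions
\[
  q_0 \step{a} q_0, \quad q_0 \mstep{a} q_1, \quad
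  q_1 \step{a} q_2, \quad q_2 \step{a} q_2, \quad
  q_2 \step{a} r_a, \quad r_a \step{a} r_a
\]
for $a \in \{0,1\}$, of which only those from $q_0$ to $q_1$ are
marked.

On a word that ends in $a^\omega$, the automaton $\B$ accepts by
eventually cycling through $(S, \emptyset)$, $(S, S)$ and
$(S, \{q_1, r_a\})$, where $S = \{q_0, q_1, q_2, r_a\}$. On a word
that is not eventually constant, (T2) keeps $r_0$ and $r_1$ out of
every infinite run. By (T1) and (T2), the first component contains
$q_2$ from position $2$ on. Once (T4) has put $q_2$ into the second
component, (T3) keeps it there forever, and the word is rejected.

\subsection{Proof of Correctness}

By~(\ref{eq:witness}), the next two theorems together state that
$L(\B) = L_{\forall x \varphi}$. In both, $w = a_0 a_1 \ldots$ is an
arbitrary word of $\Gamma^\omega$.

\begin{theorem}
\label{thm:sound}
If $\B$ accepts $w$, then $w$ has an $n$-witness for every $n \in \N$.
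\end{theorem}

\begin{proof}
Let $(S_t, O_t)_{t \in \N}$ be an accepting run on $w$, and fix $n$.
We choose states $\rho(t) \in S_t$ as follows. Start from a marked
transition $\rho(n) \mstep{a_n} \rho(n+1)$ given by (T1). Using (T2),
extend it backwards to $\rho(0) \in S_0 \subseteq Q_0$, and forwards
forever. When moving forwards from a state
$\rho(t) \in O_t \setminus F$, pick the successor $\rho(t+1)$ in
$O_{t+1}$, as (T3) allows.

Suppose that $\rho$ visits $F$ only finitely often, and take $s > n$
beyond all these visits with $O_s = \emptyset$. Then
$\rho(s+1) \in O_{s+1}$ by (T4), and our choice of successors gives
$\rho(t) \in O_t$ for all $t > s$. This is impossible, since $O_t$ is
empty infinitely often. Hence $\rho$ is an $n$-witness. \qed
\end{proof}

\begin{theorem}
\label{thm:complete}
If $w$ has an $n$-witness for every $n \in \N$, then $\B$ accepts $w$.
\end{theorem}

\begin{proof}
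Let $W$ be the set of all witnesses for $w$, and let
$S_t = \{\rho(t) \mid \rho \in W\}$. We define finite sets
$P_t \subseteq W$ of \textit{pending} witnesses, starting with
$P_0 = \emptyset$.
\begin{itemize}
\item If $P_t = \emptyset$, form $P_{t+1}$ by picking, for each
  $q \in S_{t+1}$, one $\rho \in W$ with $\rho(t+1) = q$.
\item Otherwise, let
  $P_{t+1} = \{\rho \in P_t \mid \rho(t) \notin F\}$.
\end{itemize}
Each pending witness is dropped at its next visit to $F$, and none is
added until all are gone. As these sets are finite, $P_t$ is empty
infinitely often.

Let $O_t = \{\rho(t) \mid \rho \in P_t\}$. The pair $(S_0, O_0)$ is
initial. At step $t$, (T1) holds because $W$ contains a $t$-witness,
and (T2) because $\rho(t) \step{a_t} \rho(t+1)$ for all $\rho \in W$.
The second rule above gives (T3), and the first one gives (T4). Hence
$(S_t, O_t)_{t \in \N}$ is an accepting run of $\B$ on $w$. \qed
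\end{proof}

\subsection{Complexity}

We can now state the complete result. The family used for its lower
bound is that of~\cite[Theorem~3]{BFV23}.

\begin{theorem}
\label{thm:main}
Let $\A$ be a B\"uchi automaton accepting $L_\varphi$, and let $x$ be
a free first-order variable of $\varphi$, encoded in unary. A B\"uchi
automaton accepting $L_{\forall x \varphi}$ can be computed from $\A$,
without complementation, in time $2^{O(|\A|)}$. If $\A$ has $m$ states
and no $\varepsilon$-transitions, then the result has $3^m$ states.

Moreover, for each $n \geq 1$ there is a formula $\varphi_n$ such that
$L_{\varphi_n}$ has an automaton of size $O(n)$, whereas every B\"uchi
automaton for $L_{\forall x \varphi_n}$ has at least $2^n$ states.
\end{theorem}

\begin{proof}
The automaton $\B$ accepts $L_{\forall x \varphi}$ by
Theorems~\ref{thm:sound} and~\ref{thm:complete}, and there are $3^m$
pairs $O \subseteq S \subseteq Q$. By (T1), at most $|\Delta|$ symbols
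label transitions of $\B$. For each of these symbols and each of the
$9^m$ pairs of states, (T1)--(T4) are checked in time polynomial in
$|\A|$. Removing $\varepsilon$-transitions beforehand takes polynomial
time and only doubles $m$, so the total time is $2^{O(|\A|)}$.

For the lower bound, let $\varphi_n(x, X)$ express
$X(x) \leftrightarrow X(x+n)$. An automaton with $2n + 2$ states and
$O(n)$ transitions checks this by storing the bit $X(x)$ and counting
$n$ positions. The language $L_{\forall x \varphi_n}$ consists of the
words $u^\omega$ with $u \in \{0,1\}^n$. In any automaton for it, fix
an accepting run on each $u^\omega$, and consider the state reached
after $n$ symbols. If this state were the same for two words
$u \neq v$, then $u v^\omega$ would be accepted. Hence there are at
least $2^n$ states. \qed
\end{proof}

\section{The Original Criterion for Accepting Runs}
\label{sec:widgets}

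We now explain why the automaton of~\cite[Sections~4.2--4.4]{BFV23}
could not be kept. For $\A$ without $\varepsilon$-transitions, it is
defined as follows, paths of $\A$ being read over $\Gamma$. The states
of a first automaton $\A'$ are the non-empty subsets of $Q$, and those
included in $Q_0$ are initial. A symbol $a$ leads from $S$ to $S'$ if
these are the sets of origins and of destinations of some set of
transitions of $\A$ that read $a$, exactly one of which is marked.
Next, $U_q$ is the set of non-empty words $u$ such that, for some
state $r$, the word $u$ is read both by a path from $q$ to $r$ and by
a cycle at $r$ that visits $F$. The language $U'_S$ consists of the
words of $\bigcap_{q \in S} U_q$ that lead from $S$ to $S$ in $\A'$.
The final automaton $\A''$ accepts the words $u_0 u_1 u_2 \ldots$ such
that $u_0$ leads $\A'$ from an initial state to some $S$ with
$S \cap F \neq \emptyset$, and $u_j \in U'_S$ for all $j \geq 1$.

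\begin{proposition}
For the automaton $\A$ of Section~\ref{sec:illustration}, the
automaton $\A''$ accepts the ultimately periodic word
$00\,(000\,111)^\omega$, which is not in $L_{\forall x \varphi}$.
\end{proposition}

\begin{proof}
The word $00$ leads $\A'$ from $\{q_0\}$ through $\{q_0, q_1\}$ to
$S = \{q_0, q_1, q_2\}$, which contains the accepting state $q_1$. For
each $a \in \{0,1\}$, the first four transitions listed in
Section~\ref{sec:illustration} give a loop on $S$ labeled by $a$. The
word $aaa$ leads from every state of $S$ to the accepting state $r_a$,
and from $r_a$ to itself. Thus $000$ and $111$ both belong to $U'_S$,
and $\A''$ accepts $00\,(000\,111)^\omega$. This word is not
eventually constant. \qed
\end{proof}

The faulty step in the proof of~\cite[Theorem~1]{BFV23} infers from
$u \in (U_q)^*$ that $u^\omega$ is accepted from $q$, whereas
different factors of $u$ may need different states $r$. The arguments
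of Section~\ref{sec:universal} also provide a repair, which makes both
correctness statements of~\cite{BFV23} hold for all words.

\begin{proposition}
Let $\A$ accept $L_\varphi$ and have no $\varepsilon$-transitions. In
the definition of $U'_S$, replace $U_q$ by the set of non-empty words
read by a path that starts at $q$, visits $F$, and ends in $S$. Then
$L(\A'') = L_{\forall x \varphi}$.
\end{proposition}

\begin{proof}
If $\A''$ accepts $w = u_0 u_1 \ldots$, then $\A'$ has a run on $w$
that is in the same state $S$ after each factor $u_j$. Its steps
satisfy (T1) and (T2). Given $n$, extend the marked transition of
step $n$ backwards to $Q_0$, and forwards to the end of the current
factor, where it reaches a state of $S$. Each later factor can be read
from any state of $S$ to some state of $S$ while visiting $F$.
Appending such paths yields an $n$-witness.

Conversely, let $\rho_n$ be an accepting run of $\A$ on $w[n]$, for
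each $n$. The sets $\{\rho_n(t) \mid n \in \N\}$ form a run of $\A'$
on $w$, since only $\rho_t$ takes a marked transition at step $t$. As
$\rho_0$ is accepting, some set $S$ that meets $F$ occurs infinitely
often in this run. Cut $w$ at an occurrence of $S$, pick for each
state of $S$ one $\rho_n$ that is in this state there, and cut again
at a later occurrence of $S$ by which these finitely many runs have
all made a further visit to $F$. Repeating this gives the required
factorization. \qed
\end{proof}

\section{Conclusions}

Under the unary encoding, a universal first-order quantifier can be
applied to a B\"uchi automaton by maintaining two nested sets of
states subject to four local conditions. Soundness amounts to
extending one transition into a run, and completeness to waiting for
finitely many runs at a time.

Breakpoints have often been used to verify a guessed set of states,
for instance in~\cite{BRV04} and~\cite[Section~4.3]{Wilke16}. As
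in~\cite{MH84}, they serve there to control all the paths of a graph,
which is why K\"onig's lemma is needed. Here, one accepting path
through each selected marked transition is enough. The graph formed by
the witnesses may well contain rejecting paths, such as $q_0^\omega$
in Section~\ref{sec:illustration}, and the proof never has to remove
them.

\end{document}
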